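# Faster Construction of Concept Lattice Diagrams for Semilattice Descriptions and Binary Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The construction of all concepts together with the line (Hasse) diagram is considered for $n$ objects described by elements of a semilattice, for example by sets of labeled graphs. For a lattice with $N$ concepts, an algorithm is given that makes at most $2nN$ subsumption tests in place of $O(n^2N)$. It also makes $O(n^2N)$ elementary steps that do not touch the descriptions. For every $n$ and $N$, its worst-case number of meets is exactly the least possible for deterministic algorithms that use the semilattice as a black box. For binary contexts with $m$ attributes, a second deterministic algorithm takes total time $O(nm+(m+n\sqrt{m\log m})N)$. For $m=n$ this is, apart from reading the input, $O(n^{3/2}\sqrt{\log n})$ amortized time per concept in place of $O(n^2)$.

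## 1 Introduction

In this paper we study the cost of building the diagram of a concept lattice [Ganter 1999]. In [Kuznetsov 1999], objects are described by elements of a semilattice, a setting later named a pattern structure [Ganter 2001]. Suppose that a meet takes time $\alpha$, a subsumption test takes time $\beta$, and a description occupies space $\gamma$. By Theorem 2 of [Kuznetsov 1999], the diagram for $n$ objects and $N$ concepts can be built in $O((\alpha n+\beta n^2)N)$ time and $O(\gamma nN)$ space. For binary contexts with $m$ attributes, the time is $O(mn^2N)$.

The binary bound was lowered to $O((n+m)nN)$ in [Nourine 1999]. Algorithms with $O(nm)$ time per concept were given in [Choi 2006] and [Farach-Colton 2008], and $O(nmN)$ is the best published worst-case bound for the diagram that we know. These methods work with explicit sets of attributes. For general descriptions, the usual approach identifies the result of each meet by computing its extent, at the price of $n$ tests (see, e.g., [Buzmakov 2015]). The semigroup algorithms of [Froidure 1997] and [Jonušas 2017] avoid many products, but still have to look up each computed product among the known elements. The algorithms of [Balcázar 2010] assume that the lattice elements are already available.

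We improve both parts of Kuznetsov's theorem.

- For arbitrary semilattices, we obtain time $O(\alpha\Phi(n,N)+\beta nN+n^2N)$, where $\Phi(n,N)\le nN/2$ is a combinatorial function defined in Section 3 (Theorem 1).
- Every deterministic black-box algorithm needs $\Phi(n,N)$ meets in the worst case, which is exactly our upper bound. For each fixed $k\ge1$, it also needs $\Omega(nN)$ tests on some inputs with $N=\Theta(n^k)$ (Theorem 2).
- For binary contexts, we obtain time $O(nm+(m+n\sqrt{m\log m})N)$, without randomization or fast matrix multiplication (Theorem 3).

Both algorithms store the whole lattice, and the bounds concern total time, not delay.

Several ingredients are borrowed. Modified concepts and generators come from [Godin 1995], and the counting test for neighbors from [Nourine 1999]. The use of least generating sets to avoid products follows [Froidure 1997]. The lower bound adapts the negative border argument of [Mannila 1997]. Computing with the difference between two close sets occurs in [Björklund 2001] and [Zaki 2003]. The new ingredients are a search order in which one test decides whether a meet is new, and a trade-off between the number of neighbors of an intent and its distance from them.

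## 2 Adding Objects to a Concept Lattice

We use a random access machine in which a pointer or a counter fits in one word.

**Definition 1.** Let $(D,\sqcap)$ be a semilattice with greatest element $\top$, adjoined if necessary. We write $x\sqsubseteq y$ if $x\sqcap y=x$. Each object $j\in G=\{1,\dots,n\}$ has a description $d_j\in D$. For $S\subseteq G$, let $d(S)$ be the meet of all $d_j$ with $j\in S$, where $d(\emptyset)=\top$. Put
$$L_t=\{d(S): S\subseteq\{1,\dots,t\}\},\qquad E_t(x)=\{j\le t: x\sqsubseteq d_j\}.$$
The elements $x$ of $L=L_n$ are the *intents*, the pairs $(E_n(x),x)$ are the *concepts*, and $N=|L|$. $\diamondsuit$

The words "above", "below" and "neighbor" refer to $\sqsubseteq$, which reverses the usual order of concepts. A binary context $(G,M,I)$ is the case $D=2^M$, $\sqcap=\cap$, $d_j=\{j\}'$. The sets of graphs in [Kuznetsov 1999] are another case.

Both algorithms start with $L_0=\{\top\}$ and pass from $L_{t-1}$ to $L_t$ at *stage* $t$. The following notions refer to a fixed stage.

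**Definition 2.** For $x\in L_{t-1}$, let $\pi(x)=d(E_{t-1}(x\sqcap d_t))$. This is the least element of $L_{t-1}$ above $x\sqcap d_t$. An element $c$ is *stable* if $\pi(c)=c$, and its *class* is then $\pi^{-1}(c)$. A stable element $c$ is *modified* if $c\sqsubseteq d_t$, and is a *generator* otherwise. $\diamondsuit$

**Lemma 1.** *(a) Elements $x,y\in L_{t-1}$ lie in the same class iff $x\sqcap d_t=y\sqcap d_t$. The greatest stable element below $x$ is $\pi(x)$.*

*(b) Every element of $L_{t-1}$ below $d_t$ is stable. The map $c\mapsto c\sqcap d_t$ is a bijection from the generators onto $L_t\setminus L_{t-1}$.*

*Proof.* From $x\sqcap d_t\sqsubseteq\pi(x)\sqsubseteq x$ we get $\pi(x)\sqcap d_t=x\sqcap d_t$. Moreover, $\pi(x)$ is a monotone function of $x\sqcap d_t$. Hence $\pi$ is monotone and idempotent, and (a) follows.

We have $x\sqcap d_t\in L_{t-1}$ iff $\pi(x)=x\sqcap d_t$. Thus the elements below $d_t$ are stable, and a stable $c$ satisfies $c\sqcap d_t\in L_{t-1}$ iff it is modified. Every new element has the form $x\sqcap d_t$, so (a) gives the bijection. $\diamondsuit$

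The *record* of $x\in L_t$ contains the number $|E_t(x)|$ and a row of pointers
$$T(x,j)=x\sqcap d_j,\qquad j\le t.$$
It also lists the lower neighbors $y$ of $x$ in $L_t$, each with an index $j$ such that $y=T(x,j)$. An entry of $T$ never changes once written. After stage $n$, the lists form the diagram, and the extent of $x$ is $\{j:T(x,j)=x\}$.

**Lemma 2.** *Suppose that $T(x,t)$ is known for all $x\in L_{t-1}$, as is the generator of each new element. Then the records can be updated in time $O(|L_{t-1}|+n|L_t\setminus L_{t-1}|)$ without operations on descriptions. Only generators and new elements need new lists of lower neighbors.*

*Proof.* The row of a new element $u$ with generator $c$ is given by
$$T(u,j)=T(T(c,j),t)\quad(j<t),\qquad T(u,t)=u. \tag{1}$$
The numbers $|E_t(x)|$ are obtained from the new column and the new rows.

If $y\sqsubset x$ in $L_t$, then $E_t(y)\setminus E_t(x)$ is nonempty, and each $j$ in this set satisfies $y\sqsubseteq T(x,j)\sqsubset x$. So the lower neighbors of $x$ are the maximal entries of its row other than $x$. In particular, there are at most $n$ of them. If $x\in L_{t-1}$ is not a generator, then $T(x,t)=x$ or $T(x,t)\sqsubseteq\pi(x)\sqsubset x$. In both cases the maximal entries stay the same.

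An entry $y\ne x$ can occur in the row of $x$ only at positions in $E_t(y)\setminus E_t(x)$. If $y$ is a lower neighbor, it occurs at all of them. If $y\sqsubset z\sqsubset x$ for some $z\in L_t$, it misses those in $E_t(z)\setminus E_t(x)$. Hence $y$ is a lower neighbor iff it occurs $|E_t(y)|-|E_t(x)|$ times. Using counters in the records, we compute one list in $O(n)$ time. $\diamondsuit$

## 3 Algorithm and Complexity for Arbitrary Semilattices

We first describe the meets that may have to be computed.

**Definition 3.** Order the sets $S\subseteq G$ by the value $\sum_{j\in S}2^j$. The *key* $K(x)$ of an intent $x$ is the least $S$ with $d(S)=x$. The *parents* of $x$ are the intents $d(K(x)\setminus\{j\})$ for $j\in K(x)$. At stage $t$, the *leader* of a generator is the member of its class with the least key. $\diamondsuit$

Note that $x\in L_t$ iff $K(x)\subseteq\{1,\dots,t\}$, and that the parents of $x$ are strictly above $x$.

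**Lemma 3.** *(a) Every subset of a key is a key.*

*(b) An element $x\in L_{t-1}$ is a leader iff $K(x)\cup\{t\}$ is a key.*

*(c) Every parent $p$ of a leader $x$ is a leader, and $\pi(x)\sqsubset\pi(p)$.*

*Proof.* (a) Let $R\subseteq S$, and let $R_1$ precede $R$ and have the same meet. Then $(S\setminus R)\cup R_1$ precedes $S$ and has the same meet as $S$.

(b) The key of $u=x\sqcap d_t$ contains $t$ iff $u\notin L_{t-1}$, that is, iff $\pi(x)$ is a generator. In that case $K(u)\setminus\{t\}$ is the least $R\subseteq\{1,\dots,t-1\}$ with $d(R)\sqcap d_t=u$. This is the least key in the class of $x$.

(c) The first assertion follows from (a) and (b). By monotonicity, $\pi(x)\sqsubseteq\pi(p)$. Equality is impossible because $p$ has a smaller key than $x$. $\diamondsuit$

**Definition 4.** A family $\mathcal F\subseteq 2^G$ is *hereditary* if it contains all subsets of its members. Put
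$$\mathcal F^+=\{S\subseteq G: |S|\ge2\text{ and } S\setminus\{j\}\in\mathcal F\text{ for all }j\in S\}.$$
For $1\le N\le2^n$, let $\Phi(n,N)$ be the maximum of $|\mathcal F^+|$ over all hereditary families with $N-1$ members. $\diamondsuit$

**Lemma 4.** *For $2\le N\le 2^n$,*
$$\Phi(n,N)\le\min\left\{\frac{nN}{2},\ \ N+\frac{nN\log(n+1)}{\log N},\ \ \binom n2+N^{3/2}\right\}.$$

*Proof.* A set $S\in\mathcal F^+$ accounts for $|S|$ pairs $(S\setminus\{j\},j)$ in $\mathcal F\times G$. This gives the first bound. For $r=\lfloor\log N/\log(n+1)\rfloor$, it also shows that at most $nN/(r+1)$ members of $\mathcal F^+$ have more than $r$ elements. At most $(n+1)^r\le N$ sets have $r$ or fewer elements, which gives the second bound.

For the third, let $f_i$ count the $i$-element members of $\mathcal F$. Write the $i$-element members of $\mathcal F^+$ as a set $X$ of increasing tuples. By the inequality of [Loomis 1949], $|X|^{i-1}$ is at most the product of the sizes of the $i$ projections that omit one coordinate. So $|X|\le f_{i-1}^{i/(i-1)}\le f_{i-1}^{3/2}$ for $i\ge3$. Now sum over $i$. $\diamondsuit$

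In Algorithm 1, a record also stores the description itself, the full extent $E_n(x)$, the key, the rank of the key, and pointers to the parents. The extent of $\top$ is computed at the start. The stored extents show which elements are modified. The symbol $*$ stands for a missing argument.

**Algorithm 1** (stage $t$).

**Step 0.** All elements of $L_{t-1}$ are *untreated*, *unlabeled* and *uncertified*. For each $x$, form the list of its upper neighbors and a working copy $U(x)$ of this list.

**Step 1.** Call Complete$(c)$ for all modified $c$, in nondecreasing order of $|E_{t-1}(c)|$.

**Step 2.** Call Visit$(b,*)$, where $b$ is the least element of $L_{t-1}$.

**Step 3.** For each $x$ with label $c$, let $T(x,t)$ be $c$ if $c$ is modified, and the new record with generator $c$ otherwise. Apply Lemma 2. Compute the keys, ranks and parents of the new elements.

*Procedure* Visit$(x,c)$.

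- **V1.** While $x$ is untreated and $U(x)$ is nonempty, take the first $y$ in $U(x)$. Delete it from $U(x)$ if it is treated, and call Visit$(y,c)$ otherwise.
- **V2.** If $x$ is treated, return. Otherwise mark it treated. If $x$ is modified or has an uncertified parent, return.
- **V3.** Compute $e=x\sqcap d_t$ (for $x=\top$, simply take $e=d_t$). If $c\ne *$ and $e\sqsubseteq c$, return. Otherwise find $E_n(e)$ by $n$ tests, and find $\pi(x)=d(E_{t-1}(e))$ by following $T$ from $\top$. Create a record for $e$ with generator $\pi(x)$, and call Complete$(\pi(x))$.

*Procedure* Complete$(c)$. Call Visit$(c,c)$. Then search upward from $c$ in the diagram of $L_{t-1}$, without entering labeled elements, and give the label $c$ to every element reached. If $c$ is a generator, certify the element with the least key among those reached. $\diamondsuit$

**Example 1.** Let $M=\{p,q,r\}$, $d_1=pq$, $d_2=pr$ and $d_3=q$. At stage 3 the classes are $\{pqr,pq\}$ and $\{pr,p\}$. Their generators are $pq$ and $p$, and their leaders are $pqr$ and $pr$. The only meet computed at this stage is $pr\cap q$. $\diamondsuit$

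**Lemma 5.** *Algorithm 1 labels each $x\in L_{t-1}$ with $\pi(x)$ and creates exactly one record for each new element. It certifies exactly the leaders.*

*Proof.* Call $c$ *active* while Complete$(c)$ runs, and *finished* afterwards. An element becomes treated only after all its upper neighbors. So on return from Visit$(x,c)$, everything above $x$ is treated. In particular, everything above a finished element is treated.

Whenever Visit$(x,c)$ executes one of its own lines, either $c$ is the most recent active element and $c\sqsubseteq x$, or $c=*$ and nothing is active. We prove three claims by simultaneous induction on time.

(i) When V3 calls Complete$(\pi(x))$, the element $\pi(x)$ is a generator, lies strictly above all active elements, and has not been active before.

(ii) When a leader $x$ becomes treated, either $\pi(x)$ is active or V3 calls Complete$(\pi(x))$ at once.

(iii) Complete$(c)$ labels exactly the class of $c$.

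By the earlier instances of (i), the active elements are stable and form an increasing chain. By the order used in Step 1, a modified element is therefore finished whenever it lies strictly above an active element. It is also finished throughout Step 2. By the earlier instances of (iii), the certified elements are the leaders of the finished generators.

*Claim (i).* The element $x$ has only just become treated, so $\pi(x)$ is not finished. If $c\ne *$, then $c\sqsubseteq\pi(x)$ by Lemma 1, while $e\sqsubseteq c$ is equivalent to $\pi(x)\sqsubseteq c$. Thus the test in V3 succeeds exactly when $\pi(x)=c$. When Complete is called, $\pi(x)$ is therefore strictly above every active element. Being unfinished, it cannot be modified, so it is a generator.

*Claim (ii).* Let $p$ be a parent of $x$. It was treated before $x$ and is a leader by Lemma 3. By induction, Complete$(\pi(p))$ has been started. All active elements are below $\pi(x)$, and $\pi(x)\sqsubset\pi(p)$. Hence $\pi(p)$ is finished and $p$ is certified. A leader is not modified, so V3 is executed. Either $\pi(x)=c$, which is active, or Complete$(\pi(x))$ is called.

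*Claim (iii).* Consider the moment when Visit$(c,c)$ returns, and let $f\sqsupset c$ be stable. If $f$ is modified, it is finished. If $f$ is a generator, its leader is treated, so Complete$(f)$ has been started by (ii). Since $f$ is not active, it is again finished. Thus the unlabeled elements above $c$ are exactly those with $\pi(x)=c$. Every element between $c$ and such an $x$ lies in the same class, so the search reaches the whole class.

The stage terminates because V3 is executed at most once for each $x$, and recursive calls in V1 move strictly upward. After Step 2 all leaders are treated, so all stable elements are finished by (ii). The lemma now follows from (i), (iii) and Lemma 1. $\diamondsuit$

**Theorem 1.** *For descriptions in any semilattice, Algorithm 1 constructs all concepts and the Hasse diagram with at most $\Phi(n,N)$ meets, at most $2nN$ subsumption tests, and $O(n^2N)$ further elementary steps. It takes*
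$$O(\alpha\Phi(n,N)+\beta nN+n^2N)$$
*time and $O((\gamma+n)N)$ space besides the input.*

*Proof.* Correctness follows from Lemmas 2 and 5.

*Meets.* Let $\bot$ be the least intent and $\mathcal F=\{K(x):x\in L,\ x\ne\bot\}$. By Lemma 3(a), this is a hereditary family with $N-1$ members. To the meet computed for $x\ne\top$ at stage $t$, assign the set $S=K(x)\cup\{t\}$. Different meets receive different sets, and $|S|\ge2$. It suffices to show that $S\in\mathcal F^+$.

Since $x$ is not modified, $x\ne\bot$, so $S\setminus\{t\}\in\mathcal F$. Removing any other element of $S$ leaves $K(p)\cup\{t\}$ for a certified parent $p$. By Lemma 3(b), this is the key of $p\sqcap d_t$. If $p\sqcap d_t=\bot$, then also $x\sqcap d_t=\bot$. So $x$ would belong to the class of the finished element $\pi(p)$ and would have been treated earlier. Hence this key lies in $\mathcal F$ too.

*Tests.* There are $n$ tests for each intent, and at most one more for each pair $(x,t)$.

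*Other steps.* The diagram has at most $nN$ edges. In one stage, initialization, sorting by counting, deletions, checks of parents, walks in $T$ and labeling take $O(nN)$ time.

It remains to count the calls of Visit in one stage. At most $N+1$ come from Complete or Step 2, and at most $N$ mark their own argument. In any other call, the argument becomes treated inside a nested call of Complete. Such a call therefore lies on a sequence of directly nested calls of Visit that leads to a call of Complete. The arguments along this sequence form a chain in $L_{t-1}$, so there are at most $n$ of them for each call of Complete. This gives $O(nN)$ calls.

By Lemma 3(b), the new keys follow all earlier keys and are ordered like the keys of their leaders. One scan per stage therefore assigns the ranks. The parents of a new element are found from $T$ in $O(n^2)$ time. Summing over all stages gives $O(n^2N)$.

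*Space.* The records and lists occupy $O((\gamma+n)N)$ space. The recursion depth is $O(\min(n,N)^2)$. $\diamondsuit$

A *black-box algorithm* receives $n$ and opaque names for $\top,d_1,\dots,d_n$. It may request the meet of two named elements, obtaining a fresh name, and may test $\sqsubseteq$ on two named elements. For every semilattice and all descriptions, it must output each extent together with a name of its intent. It is not told $N$. Algorithm 1 is of this kind.

**Theorem 2.** *Let $\mathcal F\subseteq2^G$ be a nonempty hereditary family with $G\notin\mathcal F$. There is an input with $N=|\mathcal F|+1$ concepts on which every deterministic black-box algorithm makes at least $|\mathcal F^+|$ meets and at least $|\mathcal F^+|-N$ tests. Consequently, for $2\le N\le2^n$, the least worst-case number of meets for such algorithms is exactly $\Phi(n,N)$.*

*Proof.* Put $\overline X=X$ for $X\in\mathcal F$, and $\overline X=G$ otherwise. This is a closure operator on $G$. Take
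$$D=\mathcal F\cup\{G\},\qquad X\sqcap Y=\overline{X\cup Y},\qquad \top=\emptyset,\qquad d_j=\overline{\{j\}}.$$
Then $d(X)=\overline X$ and $L=D$. The *support* of a name is the set of objects used to form it. A test on names with supports $X$ and $Y$ succeeds iff $Y\subseteq\overline X$.

Let $S\in\mathcal F^+$, so that all proper subsets of $S$ are in $\mathcal F$. If $S\in D$, then $S$ is the only set with closure $S$. The output must therefore contain a name with support $S$.

If $S\notin D$, consider the input obtained from the hereditary family $\mathcal F\cup\{S\}$. It has one more concept, and its closure operator differs from the first only at $X=S$. Unless some test has a left argument with support $S$, the two runs coincide and one output is wrong. At least $|\mathcal F^+|-N$ sets are of this type, which gives the bound on tests.

In both cases some name has support $S$. Since $|S|\ge2$, it was produced by a meet, and different sets $S$ require different meets. The last assertion follows by maximizing over $\mathcal F$ and applying Theorem 1. $\diamondsuit$

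**Example 2.** Fix $k\ge1$, and let $\mathcal F$ consist of all sets with at most $k$ elements. As $n$ grows, $N=\Theta(n^k)$ and $|\mathcal F^+|\ge\binom n{k+1}$. These inputs require $\Omega(nN)$ tests, so on them Algorithm 1 is also optimal in tests, up to a factor depending on $k$. $\diamondsuit$

## 4 Algorithm and Complexity for Binary Contexts

Now let the descriptions be subsets of $M=\{1,\dots,m\}$, where $m\ge2$. Computing an entry of $T$ by direct intersection takes $\Theta(m)$ time. We shall do this only when the entry is a new intent. Put
$$s=\left\lceil\sqrt{m/\log_2 m}\,\right\rceil .$$

**Definition 5.** An element $x\in L_{t-1}$ is *near* if it has a lower neighbor $y$ in $L_{t-1}$ with $|x\setminus y|\le s$, and is *far* otherwise. $\diamondsuit$

A near element will be handled through its small difference from one neighbor. For a far element we inspect all lower neighbors, and the next lemma bounds the total cost of doing so.

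**Lemma 6.** *At most $mN/s$ edges in the diagram of $L_{t-1}$ have a far upper end.*

*Proof.* Two distinct upper neighbors of $y$ intersect in $y$. So for fixed $y$, the differences $x\setminus y$ over its upper neighbors $x$ are pairwise disjoint. The sum of $|x\setminus y|$ over all edges is therefore at most $mN$. Each edge with a far upper end contributes more than $s$. $\diamondsuit$

In addition to the data of Section 2, a record now stores the characteristic vector of its intent and the prefix sums of this vector. Whenever the lower neighbors of $x$ are computed, we decide whether $x$ is near. If it is, we store one suitable neighbor $y=T(x,j)$ and the sorted list $x\setminus y$. By Lemma 2 this happens at most $2N$ times, at a total cost of $O((n+m)N)$.

We also need to find a set from a small difference. A *query* $(w,X)$ consists of a record $w$ and a sorted list $X\subseteq M\setminus w$ with $1\le|X|\le s$. It returns the record $v=w\cup X$ if this record exists and some entry $T(v,j)=w$ has been written. Otherwise it fails.

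**Lemma 7.** *Queries can be answered deterministically in $O(s\log m)$ time, at an extra cost of $O(s\log m)$ time and $O(1)$ space for each entry written in $T$.*

*Proof.* Suppose that $T(v,j)=w$ is written and $1\le|v|-|w|\le s$. Since $w\subseteq v$, the difference of their prefix sums is nondecreasing. Binary searches therefore list $v\setminus w$ in $O(s\log m)$ time. Encode the list as a string of $s\lceil\log_2(m+1)\rceil$ bits, padded with zeros.

Insert this string, unless it is present, into a path-compressed binary trie [Morrison 1968] belonging to $w$. An inner node stores a bit position. A leaf stores only the pointer $v$, from which its string can be recomputed in $O(s\log m)$ time. A search follows increasing bit positions and then compares with the string of one leaf. An insertion also finds the first mismatch and adds at most two nodes. Both take $O(s\log m)$ time. $\diamondsuit$

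Finally, for each attribute $p$ we maintain the least element $\mu(p)$ of $L_{t-1}$ that contains $p$. Initially $\mu(p)=M$.

**Algorithm 2** (stage $t$).

**Step 0.** Clear all flags. For each $p\in M$, give $\mu(p)$ a *plus* flag if $p\in d_t$, and a *minus* flag otherwise. An element may get both. Process the elements $x\in L_{t-1}$ in nondecreasing order of cardinality, using Step 1 or Step 2. Once $v=T(x,t)$ is found, store $\pi(x)$: it is $v$ if $v\in L_{t-1}$, and the generator of $v$ otherwise.

**Step 1** ($x$ is near, with stored neighbor $y=T(x,j)$). Put $w=T(y,t)$ and $X=(x\setminus y)\cap d_t$. If $X=\emptyset$, set $T(x,t)=w$. Otherwise make the query $(w,X)$. If it returns $v$, set $T(x,t)=v$. If it fails, execute Step 3.

**Step 2** ($x$ is far). Use the first case that applies.

- (a) If $x$ has no minus flag and $T(y,t)=y$ for all lower neighbors $y$, set $T(x,t)=x$.
- (b) If $x$ has a plus flag or has no lower neighbor, execute Step 3.
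- (c) Choose a lower neighbor $z=T(x,j)$ that maximizes $|T(z,t)|$. If $T(\pi(y),j)=\pi(y)$ for all lower neighbors $y$, set $T(x,t)=T(z,t)$. Otherwise execute Step 3.

**Step 3** (only when called). Compute $u=x\cap d_t$ directly, and create its record with generator $x$. Set $T(x,t)=u$, and immediately write the row of $u$ by (1).

**Step 4** (after all $x$ are processed). Finish updating the records by Lemma 2. Replace $\mu(p)$ by $T(\mu(p),t)$ for every $p\in d_t$. $\diamondsuit$

**Theorem 3.** *For a binary context with $n$ objects, $m\ge2$ attributes and $N$ concepts, Algorithm 2 deterministically constructs all concepts and the Hasse diagram in total time*
$$O\!\left(nm+\big(m+n\sqrt{m\log m}\,\big)N\right),$$
*using $O((n+m)N)$ space besides the input.*

*Proof.* We show by induction along the processing order that $T(x,t)$ is correct and that Step 3 is executed exactly for the generators. Formula (1) can then be used in Step 3, because each $T(x,j)$ is either $x$ or a smaller set that has already been processed.

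Let $x$ be near, and put $v=x\cap d_t=w\cup X$. If $X=\emptyset$, then $v=w\subseteq y$, so the entry is correct and $x$ is not stable. Assume $X\ne\emptyset$. If $x$ is a generator, then $v$ has no record yet, by Lemma 1(b), and the query fails. Otherwise $v$ belongs to $L_{t-1}$ or was created when its generator $\pi(x)\subsetneq x$ was processed. In both cases the entry $T(v,j)$ has been written, and
$$T(v,j)=x\cap d_j\cap d_t=y\cap d_t=w.$$
So the query returns $v$.

Let $x$ be far. An attribute $p\in x$ lies in no lower neighbor of $x$ iff $\mu(p)=x$. Hence case (a) applies iff $x\subseteq d_t$. If it does not apply, then $x$ is a generator iff $x\cap d_t$ is contained in no lower neighbor. This condition holds in case (b).

In case (c) there is no plus flag, so $x\cap d_t$ is the union of the sets $y\cap d_t$ over the lower neighbors $y$. If some lower neighbor contains this union, then so does $z$, by its choice. Thus $x$ fails to be a generator iff $y\cap d_t\subseteq z$ for all $y$, and then $x\cap d_t=z\cap d_t$. Since $y\subseteq x$, $z=x\cap d_j$ and $d_j\in L_{t-1}$, we have
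$$y\cap d_t\subseteq z\iff y\cap d_t\subseteq d_j\iff\pi(y)\subseteq d_j\iff T(\pi(y),j)=\pi(y).$$
This is the test made in (c), and the induction is complete. The update of $\mu(p)$ is correct because $\mu(p)$ is the intersection of the processed descriptions that contain $p$.

We now bound the time. In one stage, Step 0 and the update of $\mu$ take $O(m+N)$ time, using sorting by counting. Step 1 takes $O(Ns\log m)$ time by Lemma 7. Step 2 spends constant time on each far element and each of its lower neighbors, hence $O(N+mN/s)$ by Lemma 6.

Over the whole run, at most $nN$ entries are written, each in $O(s\log m)$ time. The remaining work of creating and updating records is $O((n+m)N)$. The total is
$$O\big(nm+mN+nN(s\log m+m/s)\big),$$
which is the stated bound by the choice of $s$. Each record occupies $O(n+m)$ words, and the tries occupy $O(nN)$ words altogether. $\diamondsuit$

Transposing the context only reverses the diagram, so one may always take $n\le m$. If the columns of the context are distinct, then $m\le N$ and the term $nm$ can be dropped.

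## 5 Conclusion

We gave two algorithms for constructing a concept lattice with its diagram. For descriptions accessed as a black box, the first attains the exact deterministic worst-case minimum number of meets and saves a factor of order $n$ in subsumption tests. This matters most for descriptions such as graphs, where both operations are expensive. For square binary contexts, the second lowers the amortized time per concept from $O(n^2)$ to $O(n^{3/2}\sqrt{\log n})$, apart from reading the input.

We have not shown that the exponent $3/2$ or the bookkeeping term $n^2N$ in Theorem 1 is optimal. The least number of tests for arbitrary pairs $(n,N)$ also remains to be determined.
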